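\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Exact Minimax Regret Exponents for Adaptive Treatment Choice:\\ Generalized Neyman Allocation and a Six-Arm Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study determines how fast a fixed-budget adaptive experiment can reduce the worst-case probability that policy regret reaches a tolerance $\eps$. When the final policy may be fractional, we find the exact small-gap constant among consistent algorithms, for any number of arms, discrete covariates, any policy class, and unknown outcome distributions. One explicit algorithm attains it without knowing the variances or $\eps$. Without covariates, the constant is that of the generalized Neyman allocation. For bounded outcomes we also find the exact exponent at every $\eps$, with no small-gap approximation. The answer changes when a single arm must be recommended. The generalized Neyman constant is then attainable if and only if one arm has at least half of the total variance. With equal variances, the uniform non-adaptive trial is minimax optimal among all adaptive algorithms if and only if there are at most six arms.
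\end{abstract}

\textbf{Keywords:} adaptive experimental design, treatment choice, Neyman allocation, large deviations

\section{Introduction}
We study how to design a fixed-budget adaptive experiment whose purpose is to choose a treatment policy. With two Gaussian arms of known variances, no adaptive design improves the error exponent of the Neyman allocation \citep{Neyman,KCG}. \citet{Kato} asks for the corresponding result with many arms, unknown variances, and general distributions, when the gaps between the arms are small. That study proposes the \emph{generalized Neyman allocation} (GNA). Write $s_a^2=\sum_{b\ne a}\sigma_b^2$. When arm $a$ appears best, the GNA uses the shares
\begin{equation}\label{eq:gna}
w^a_a=\frac{\sigma_a}{\sigma_a+s_a},\qquad w^a_b=\frac{\sigma_b^2}{s_a(\sigma_a+s_a)}\quad(b\neq a),
\end{equation}
and the proposed minimax constant is $V=\min_a 1/\{2(\sigma_a+s_a)^2\}$.

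As explained below, $V$ is not the minimax constant for the probability of misidentification. We show that it is the exact constant for the tail of policy regret, provided that the population may be divided among treatments. This is a special case of a formula for policy choice with covariates. We then study what is lost when everyone must receive the same treatment.

The rest of this section gives the setting, related work, and contributions. Section~\ref{sec:lower} states the lower bound, Section~\ref{sec:alg} defines the algorithm, and Section~\ref{sec:upper} establishes its optimality. Section~\ref{sec:bern} treats Bernoulli outcomes with arbitrary gaps, and Section~\ref{sec:single} treats single-arm recommendations.

\subsection{Problem setting}
There are $K\ge2$ arms, a finite covariate space $\mathcal X$, and a budget $T$. A distribution $P$ specifies covariate probabilities $p(x)$ and outcome distributions $P_{x,a}$, with means $\mu_a(x)$ and variances $\sigma_a^2(x)$. In each round $t\in[T]$:
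\begin{enumerate}
\item a covariate $X_t\sim p$ is drawn independently of the past and observed;
\item the experimenter chooses $A_t\in[K]$, using $X_t$, the history, and possibly randomization;
\item an outcome $Y_t\sim P_{X_t,A_t}$ is observed.
\end{enumerate}

A policy $\pi$ assigns one arm to each $x$. We write $\pi_a(x)=1$ for that arm and $\pi_a(x)=0$ for the others. The class $\Pi$ of allowed policies is arbitrary. To simplify notation, we assume that each arm is assigned at each $x$ by some policy in $\Pi$.

The experiment ends with a \emph{fractional policy} $\widehat\pi_T$ in the convex hull of $\Pi$. It is implemented by dividing the target population at random among policies in $\Pi$. Welfare and regret are
\[
U_P(\pi)=\sum_{x,a}p(x)\pi_a(x)\mu_a(x),\qquad \Reg_P(\pi)=\max_{\pi'\in\Pi}U_P(\pi')-U_P(\pi).
\]
The goal is to minimize the worst-case value of $\PP_P(\Reg_P(\widehat\pi_T)\ge\eps)$. The case \emph{without covariates} is $|\mathcal X|=1$, where $\Pi$ is the set of arms.

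\subsection{Background and Related Work}
Most large-deviation analyses of adaptive experiments concern the probability of misidentifying the best arm. Following \citet{KS}, \citet{Ariu} and \citet{Degenne} found obstacles to optimality at every instance. \citet{Goldberger} rules it out for all $K\ge3$ in one-parameter exponential families. \citet{KTH} express the minimax exponent as the limit of a sequence of dynamic games. They also give a simpler bound, based on an oracle that sees the final sample means before allocating. \citet{KJH} attain this oracle bound within a factor of two.

\citet{IQW} show that elimination designs have a better misidentification exponent than the uniform trial at every Gaussian instance once $K\ge3$. Their bound also shows that Theorem~2.3 of \citet{Kato} cannot hold as stated. Take three unit-variance Gaussian arms whose gaps are at least $\Delta$. Sample each arm $3T/11$ times, drop the worst, and bring the other two to $4T/11$ samples. An error requires the best arm to fall below the average of the others in the first stage, or below one rival in the second. Both contrasts have variance $11/(2T)$. The exponent is therefore at least $\Delta^2/11$, which exceeds $V\Delta^2=\Delta^2/(6+4\sqrt2)$. We take the allocation \eqref{eq:gna}, the small-gap regime, and the restriction to consistent algorithms from \citet{Kato}, but we use none of its theorems.

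Our criterion follows the large-deviation approach to treatment choice of \citet{Otsu}. Unlike misidentification under a minimum gap, it covers instances with several nearly optimal arms. Fractional rules are studied by \citet{Manski} and \citet{KLQ}, with the data taken as given. For single-arm recommendations, our criterion is that of PAC arm selection, whose sample complexity is known up to constant factors \citep{EMM,MT}. \citet{HKS} obtain a sharp constant for elimination algorithms as $K\to\infty$, and \citet{Zhao} obtain fixed-budget bounds for all $\eps$ simultaneously. Our constants are exact at fixed $K$. For expected regret with two arms, see \citet{Kato2}.

Several ingredients are known. Designs that minimize the variance of contrasts with a candidate optimum appear in linear and contextual bandits \citep{Soare,Fiez,Li}. Exponential weights on importance-weighted scores go back to \citet{Auer}, and \citet{LS} adapt the sampling distribution to the current weights. Averaging the iterates is the online-to-batch conversion \citep{CCG}. The scores are the adaptive augmented inverse probability weighting (A2IPW) scores of \citet{KIHN}. Section~\ref{sec:bern} borrows the stored-mean update of \citet{KTH}.

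\subsection{Contributions of This Study}
Let $v(\pi'-\pi,w)$ be the efficiency bound for estimating $U_P(\pi')-U_P(\pi)$ under a design $w$. Our results are as follows.
\begin{enumerate}
\item Among consistent algorithms, the best worst-case probability in the small-gap regime is $\exp\{-(1+o(1))T\eps^2/(2W)\}$. For adaptive and non-adaptive experiments, respectively, $W$ equals
\[
W^*=\max_{\pi}\min_{w}\max_{\pi'}v(\pi'-\pi,w)\quad\text{and}\quad W^{\rm na}=\min_w\max_{\pi}\max_{\pi'}v(\pi'-\pi,w).
\]
Adaptivity thus exchanges one minimum and one maximum (Theorem~\ref{thm:main}).
\item For outcomes in $[0,1]$, we give the exact exponent for every $K$ and every $\eps\in(0,1)$ (Theorem~\ref{thm:bern}).
\item A single-arm recommendation attains $V$ if and only if one variance is at least the sum of the others (Theorem~\ref{thm:dom}).
\item For a single-arm recommendation with equal variances, adaptivity improves the worst-case exponent if and only if $K\ge7$ (Theorem~\ref{thm:six}).
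\end{enumerate}
Table~\ref{tab} summarizes the equal-variance case.

\begin{table}[h]
\centering
\caption{The optimal $W$ for $K$ arms of unit variance. The required budget is proportional to $W$.}\label{tab}
\begin{tabular}{lcc}
\toprule
&$2\le K\le6$&$K\ge7$\\
\midrule
Non-adaptive&$2K$&$2K$\\
Adaptive, single arm&$2K$&strictly between the other two\\
Adaptive, fractional&$(1+\sqrt{K-1})^2$&$(1+\sqrt{K-1})^2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Worst-case Lower Bound}\label{sec:lower}
\subsection{Distribution Class}
\begin{definition}[Distributions and baselines]
Fix $B>1$. The class $\cP$ contains every $P$ such that, for all $x$ and $a$,
\[
p(x)\ge1/B,\qquad\sigma_a^2(x)\ge1/B,\qquad \EE_{P_{x,a}}e^{|Y|/B}\le2 .
\]
A \emph{baseline} $P_0$ satisfies these conditions with some $B_0<B$ in place of $B$ and gives all policies in $\Pi$ the same welfare.
\end{definition}

For $P\in\cP$, the vector $\theta(P)=(p,\mu,\sigma^2)$ lies in the compact convex set $\Theta$ on which $p$ is a probability vector, $p(x)\ge1/B$, $|\mu_a(x)|\le B$, and $1/B\le\sigma_a^2(x)\le2B^2$. Fix a baseline, put $\theta_0=\theta(P_0)$, and define
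\[
\cP_r=\{P\in\cP:\|\theta(P)-\theta_0\|\le r\}.
\]
These neighborhoods describe the small-gap regime.

\subsection{Algorithm class}
An algorithm $\cA$ specifies an allocation rule and a final policy for every $T$. Unless stated otherwise, it may depend on $\eps$ and $P_0$. It is \emph{non-adaptive} if the distribution of each $A_t$ given $X_t$ is fixed before the experiment.

\begin{definition}[Consistent algorithms]
An algorithm is consistent if, for every $\eps$ and every $P\in\cP$ with a unique optimal policy, $\widehat\pi_T$ converges to that policy in probability.
\end{definition}

Consistency excludes algorithms that use their knowledge of $\eps$ to keep assigning a slightly inferior treatment however much data they have. We measure performance by
\begin{equation}\label{eq:Gamma}
\Gamma(\cA)=\lim_{r\downarrow0}\,\liminf_{\eps\downarrow0}\,\liminf_{T\to\infty}\,-\frac1{T\eps^2}\log\sup_{P\in\cP_r}\PP_P\big(\Reg_P(\widehat\pi_T)\ge\eps\big).
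\end{equation}
Larger values are better, so a lower bound on the probability is an upper bound on $\Gamma$.

\subsection{Worst-case Lower Bound}
A \emph{design} $w$ gives a probability vector $(w_a(x))_{a\in[K]}$ for each $x$. For $d=(d_a(x))$, let
\begin{equation}\label{eq:v}
v_\theta(d,w)=\sum_{x,a}p(x)\frac{d_a(x)^2\sigma_a^2(x)}{w_a(x)}+\mathrm{Var}_{X\sim p}\Big(\sum_ad_a(X)\mu_a(X)\Big),
\end{equation}
with $0/0=0$. This is the form of the efficiency bound of \citet{Hahn}. Define
\begin{gather*}
W_\theta(\pi)=\min_w\max_{\pi'\in\Pi}v_\theta(\pi'-\pi,w),\qquad W^*_\theta=\max_{\pi\in\Pi}W_\theta(\pi),\\
W^*=W^*_{\theta_0},\qquad W^{\rm na}=\min_w\max_{\pi,\pi'\in\Pi}v_{\theta_0}(\pi'-\pi,w).
\end{gather*}

\begin{theorem}[Worst-case lower bound]\label{thm:lower}
Every consistent algorithm has $\Gamma(\cA)\le1/(2W^*)$. Every consistent non-adaptive algorithm has $\Gamma(\cA)\le1/(2W^{\rm na})$.
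\end{theorem}

The proof is in Appendix~\ref{app:lower}. It changes the outcome distributions only by exponential tilting, so the bound also holds within Gaussian, Bernoulli, and Poisson models.

\section{The Averaged GNA algorithm}\label{sec:alg}
The \emph{Averaged GNA} (AGNA) algorithm keeps weights on the policies. It uses the same weights to mix their designs during the experiment and to form the final policy.

\subsection{Allocation Rule}
Let $w^\pi_\theta$ be the minimizer of smallest norm in the definition of $W_\theta(\pi)$. The uniform design gives $W_\theta(\pi)\le4(K+1)B^2$. For each $(x,a)$, some $\pi'$ has $|\pi'_a(x)-\pi_a(x)|=1$. Hence
\begin{equation}\label{eq:wmin}
W_\theta(\pi)\ge B^{-2},\qquad w^\pi_{\theta,a}(x)\ge w_{\min}:=\frac1{4(K+1)B^4}.
\end{equation}

Before round $t$, estimate $p$ and $\mu$ by sample frequencies and sample means. Estimate the second moment in each cell $(x,a)$ by
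\[
\int_0^\infty2y\min\{\widehat F(y),2e^{-y/B}\}\,dy,
\]
where $\widehat F(y)$ is the fraction of that cell's observations with $|Y|>y$. Subtract the squared sample mean to estimate the variance. Use zero where there are no observations. Let $\widehat\theta_t=(\widehat p_t,\widehat\mu_t,\widehat\sigma^2_t)$ be the Euclidean projection of these estimates onto $\Theta$.

With $\eta=T^{-1/2}$, set
\[
q_t(\pi)=\frac{\exp\big(\eta\sum_{s<t}\Psi_s(\pi)\big)}{\sum_{\pi'\in\Pi}\exp\big(\eta\sum_{s<t}\Psi_s(\pi')\big)},\qquad w_t=\sum_{\pi\in\Pi}q_t(\pi)\,w^\pi_{\widehat\theta_t}.
\]
Draw $A_t=a$ with probability $w_{t,a}(X_t)$. After observing $Y_t$, compute the A2IPW scores
\[
\Psi_t(\pi)=\sum_a\pi_a(X_t)\left(\widehat\mu_{t,a}(X_t)+\frac{\one[A_t=a]\,(Y_t-\widehat\mu_{t,a}(X_t))}{w_{t,a}(X_t)}\right).
\]

\subsection{Estimation Rule}
The algorithm returns
\[
\widehat\pi_T=\frac1T\sum_{t=1}^T\pi_t,\qquad\text{where }\pi_t=\sum_{\pi\in\Pi}q_t(\pi)\,\pi .
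\]
It uses $T$, $B$, and $\Pi$, but neither $\eps$ nor $P_0$.

\section{Worst-case Upper Bound and Local Asymptotic Minimax Optimality}\label{sec:upper}
\subsection{Worst-case Upper Bound}
\begin{theorem}[Upper bound for the AGNA algorithm]\label{thm:upper}
For every $\zeta>0$ there are $\eps_0>0$ and $M<\infty$ with the following property. For all $T$, all $\eps\in[M/\sqrt T,\eps_0]$, and all $P\in\cP$, the AGNA algorithm satisfies
\[
\PP_P\big(\Reg_P(\widehat\pi_T)\ge\eps\big)\le\exp\left\{-T\eps^2\left(\frac1{2W^*_{\theta(P)}}-\zeta\right)\right\}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:upper}. The bound covers moderate as well as large deviations, and it accounts for the error in estimating the design.

\subsection{Local Minimax Optimality}
\begin{theorem}[Local asymptotic minimax optimality]\label{thm:main}
At every baseline,
\[
\max_{\cA\ \mathrm{consistent}}\Gamma(\cA)=\Gamma(\mathrm{AGNA})=\frac1{2W^*}.
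\]
The maximum over consistent non-adaptive algorithms is $1/(2W^{\rm na})$.
\end{theorem}

This is also proved in Appendix~\ref{app:upper}. Without covariates,
\begin{equation}\label{eq:cs}
\frac{\sigma_a^2}{w_a}+\max_{b\ne a}\frac{\sigma_b^2}{w_b}\ \ge\ \frac{\sigma_a^2}{w_a}+\frac{s_a^2}{1-w_a}\ \ge\ (\sigma_a+s_a)^2,
\end{equation}
and both inequalities are equalities exactly at \eqref{eq:gna}. Thus the designs mixed by the algorithm are the generalized Neyman allocations, and $1/(2W^*)=V$.

Let arm $1$ have the largest variance and put $S=\sum_a\sigma_a^2$. Since $(\sigma_a+s_a)^2=S+2\sigma_a\sqrt{S-\sigma_a^2}$ is largest at $a=1$, we have $W^*=(\sigma_1+s_1)^2$. Next, $W^{\rm na}$ is the minimum of $\sum_a\sigma_a^2/u_a$ over positive $u$ with $u_a+u_b\le1$ for all $a\ne b$. At most one $u_a$ can exceed $1/2$, and letting it do so helps exactly when $\sigma_a>s_a$. Therefore
\begin{equation}\label{eq:na}
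W^{\rm na}=W^*\ \text{ if }\sigma_1\ge s_1,\qquad W^{\rm na}=2S>W^*\ \text{ if }\sigma_1<s_1 .
\end{equation}
With many arms of equal variance, adaptivity saves almost half of the budget.

\subsection{Intuitive Explanation}
A policy $\pi$ has large regret only if some contrast $U_P(\pi')-U_P(\pi)$ is large. The design $w^\pi_\theta$ is the best protection against this. An experimenter who tracks that design for the current leader faces a difficulty: when the leader changes, the earlier observations were allocated for the wrong policy. Such changes are exponentially rare, but so is the event that we want to control.

Averaging removes this difficulty. Round $t$ determines a fraction $1/T$ of the final policy, and its design is chosen for exactly that fraction. Because \eqref{eq:v} is jointly convex in $(d,w)$, each round contributes variance at most about $W^*$, however the weights move.

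\section{Treatment Choice with Bernoulli Bandits}\label{sec:bern}
For bounded outcomes, the small-gap approximation can be removed. Consider the case without covariates, and let $\cP^{\rm B}$ be either all Bernoulli instances or all instances with outcomes in $[0,1]$. In this section, consistency refers to $\cP^{\rm B}$. With $\kl$ the binary relative entropy, define
\[
C_K(\eps)=\inf_{m\in[0,1],\ c\in[0,1-\eps]}\max\left\{\kl(m,c),\ \frac{\kl(m,c+\eps)}{K-1}\right\}.
\]

\begin{theorem}[Exact exponent for all gaps]\label{thm:bern}
For every $K\ge2$ and $\eps\in(0,1)$,
\[
\max_{\cA\ \mathrm{consistent}}\ \liminf_{T\to\infty}-\frac1T\log\sup_{P\in\cP^{\rm B}}\PP_P\big(\Reg_P(\widehat\pi_T)\ge\eps\big)=C_K(\eps).
\]
\end{theorem}

The optimal algorithm, given in Appendix~\ref{app:bern}, works in blocks. It gives a fixed share of each block to the current leader and divides the rest equally. The final policy gives each arm the fraction of blocks in which it led.

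\section{Recommending a Single Arm}\label{sec:single}
We return to \eqref{eq:Gamma}, without covariates, and require $\widehat\pi_T$ to be a single arm $J$. Let $\Gamma^{\rm sa}$ be the supremum of $\Gamma(\cA)$ over consistent algorithms of this kind. Theorem~\ref{thm:lower} gives $\Gamma^{\rm sa}\le V$. Variances below are those of the baseline.

\begin{theorem}[Attainability of the GNA constant]\label{thm:dom}
$\Gamma^{\rm sa}=V$ if and only if $\max_a\sigma_a^2\ge\frac12\sum_a\sigma_a^2$.
\end{theorem}

By \eqref{eq:na}, this is the case in which a non-adaptive design already attains $V$. In every other case, a fractional policy is necessary for optimality.

Now suppose that all variances equal $\sigma^2$. This holds at every baseline whose arms belong to a common family parameterized by its mean, such as the Bernoulli family. The uniform trial, followed by choosing the largest sample mean, attains $1/(4K\sigma^2)$.

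\begin{theorem}[Six-arm threshold]\label{thm:six}
Let all baseline variances equal $\sigma^2$.
\begin{enumerate}
\item If $K\le6$, every single-arm algorithm, consistent or not, has $\Gamma(\cA)\le1/(4K\sigma^2)$. Hence the uniform trial is minimax optimal.
\item If $K\ge7$, a consistent three-batch algorithm has $\Gamma(\cA)>1/(4K\sigma^2)$.
\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{app:tools}--\ref{app:six}. For Gaussian arms of common variance they involve no approximation in $\eps$, so the same threshold holds at every $\eps>0$, with the worst case taken over all mean vectors. For $3\le K\le6$, the uniform trial is therefore dominated under misidentification \citep{IQW}, yet it cannot be improved as a guarantee of choosing an $\eps$-optimal arm.

\section{Conclusion}
This study finds the minimax regret exponent of adaptive policy choice among consistent algorithms and attains it with an explicit design. The generalized Neyman allocation is the solution without covariates, and the averaged fractional policy is what makes its constant attainable. When one arm must be chosen among at most six of equal variance, the ordinary uniform trial is optimal.

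Some questions remain. We do not determine $\Gamma^{\rm sa}$ for $K\ge7$ equal-variance arms, or for general unequal variances. Our three-batch algorithm uses $\eps$ and is designed only to show that the improvement is strict. Continuous covariates are also not treated.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\subsection{Change of Measure}
For laws $\QQ$ and $\PP$ of the experiment and any event $\mathcal E$, data processing gives
\begin{equation}\label{eq:dp}
\QQ(\mathcal E)\log\frac1{\PP(\mathcal E)}\le\KL(\QQ,\PP)+\log2 .
\end{equation}
By the chain rule, the divergence is the expected sum of the one-round divergences \citep[cf.][Lemma~1]{KCG}.

In this appendix, $p,\mu,\sigma^2$ refer to $P_0$. For small $g=(g(x))$ with $\sum_xp(x)g(x)=0$ and small $h=(h_a(x))$, define $P[g,h]$ as follows. Its covariate probabilities are $p(x)(1+g(x))$. Its outcome distribution in cell $(x,a)$ is the exponential tilt of the baseline distribution with mean $\mu_a(x)+h_a(x)$.

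Since $B_0<B$, these tilts exist, and $P[g,h]\in\cP_r$ for small enough $(g,h)$ by dominated convergence. Taylor expansion of the cumulant generating function shows that two tilts in one cell, with mean shifts $h$ and $h'$, have divergence
\begin{equation}\label{eq:kl}
\frac{(h-h')^2}{2\sigma_a^2(x)}+O(|h|^3+|h'|^3).
\end{equation}
Similarly, $\KL(p,p(1+g))=\frac12\sum_xp(x)g(x)^2+O(\|g\|^3)$.

\subsection{Proof of the Theorem}
Fix $r>0$, $\gamma\in(0,1)$, and $\pi\in\Pi$ with $W_{\theta_0}(\pi)=W^*$. Let $Q=P[0,\eps^2\pi]$. All policies are tied under $P_0$, so $\pi$ is uniquely optimal under $Q$. By consistency, the event
\[
\mathcal E=\{\|\widehat\pi_T-\pi\|_1\le\gamma\eps/(2B)\}
\]
has $Q$-probability tending to one.

Let $N_{x,a}$ count the observations in cell $(x,a)$. Define the designs
\[
w_a(x)=\frac{\EE_QN_{x,a}}{Tp(x)},\qquad \bar w_a(x)=(1-\gamma)w_a(x)+\frac\gamma K .
\]
Choose $\pi'\in\Pi$ such that $d=\pi'-\pi$ satisfies $v:=v_{\theta_0}(d,\bar w)\ge W^*$. The function $m(x)=\sum_ad_a(x)\mu_a(x)$ has mean zero under $p$. Let $P=P[g,h]$, where
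\[
\lambda=\frac{(1+\gamma)\eps}{v},\qquad g=\lambda m,\qquad h_a(x)=\lambda\,\frac{d_a(x)\sigma_a^2(x)}{\bar w_a(x)} .
\]
These quantities may depend on $T$, but they are $O(\eps)$ uniformly in $T$. Hence $P\in\cP_r$ for small $\eps$, and
\[
U_P(\pi')-U_P(\pi)=\lambda v+O(\eps^2)\ge(1+\gamma/2)\eps .
\]
Since $|U_P(\widehat\pi_T)-U_P(\pi)|\le B\|\widehat\pi_T-\pi\|_1$, the event $\mathcal E$ implies $\Reg_P(\widehat\pi_T)\ge\eps$.

The chain rule, \eqref{eq:kl}, and $w\le\bar w/(1-\gamma)$ give
\[
\frac1T\KL(\PP_Q,\PP_P)\le\frac{\lambda^2v}{2(1-\gamma)}+O(\eps^3)\le\frac{(1+\gamma)^2\eps^2}{2(1-\gamma)W^*}+O(\eps^3).
\]
Apply \eqref{eq:dp}, and let $T\to\infty$, $\eps\downarrow0$, and $\gamma\downarrow0$ in this order. This proves the first claim.

For a non-adaptive algorithm, $w$ does not depend on $\pi$. For each $T$ we may therefore choose both $\pi$ and $\pi'$ after $\bar w$, so that $v\ge W^{\rm na}$. Because $\Pi$ is finite, the $Q$-probability of $\mathcal E$ still tends to one. The rest of the argument is unchanged.\qed

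\section{Proofs of Theorems~\ref{thm:upper} and \ref{thm:main}}\label{app:upper}
Write $\theta=\theta(P)$, and let $\mathcal F_t$ be the history through round $t$. Constants $C$ depend only on $B$, $K$, $\mathcal X$, and $\Pi$.

\begin{lemma}[Estimation error]\label{lem:nuis}
For every $\delta\in(0,1)$ there is $c_\delta>0$ such that, for all large $T$ and uniformly over $P\in\cP$, the event
\[
\mathcal G=\{\|\widehat\theta_t-\theta\|\le\delta\text{ for all }\delta T\le t\le T\}
\]
has probability at least $1-e^{-c_\delta T}$.
\end{lemma}
\begin{proof}
By \eqref{eq:wmin}, each round falls in a given cell with conditional probability at least $w_{\min}/B$. Azuma's inequality shows that, except with exponentially small probability, every cell has at least $n_0=\delta Tw_{\min}/(2B)$ observations before round $\delta T$.

Represent the outcomes in each cell as successive terms of an i.i.d.\ sequence, and consider the first $n$ terms. By the Dvoretzky--Kiefer--Wolfowitz inequality, $\widehat F$ is uniformly within $\xi$ of the true tail function, except with probability $2e^{-2n\xi^2}$. The true tail is at most $2e^{-y/B}$. The error in the second moment is then at most
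\[
\int_0^\infty2y\min\{\xi,2e^{-y/B}\}\,dy,
\]
which tends to zero with $\xi$. Bernstein's inequality gives a uniform exponential bound for the sample means, and Hoeffding's inequality gives one for the covariate frequencies. Take a union bound over the cells, $n\in[n_0,T]$, and $t\in[\delta T,T]$. Finally, projection onto $\Theta$ cannot increase the distance to $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\pi^\star\in\Pi$ be optimal under $P$, and extend $\Psi_t$ linearly.

\emph{Step 1: reduction to a martingale.} For predictable $d$, we have $\EE[\Psi_t(d)\mid\mathcal F_{t-1}]=U_P(d)$. Hence
\[
D_t=\Reg_P(\pi_t)-\Psi_t(\pi^\star-\pi_t)
\]
is a martingale difference. Let $L_t$ be the range of $\Psi_t$ over $\Pi$, and put
\[
g_t=\frac1\eta\log\sum_\pi q_t(\pi)e^{\eta\Psi_t(\pi)}-\Psi_t(\pi_t).
\]
Jensen's inequality and Hoeffding's lemma give $0\le g_t\le\min\{L_t,\eta L_t^2/8\}$. The logarithms telescope, so
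\[
\sum_t\Psi_t(\pi^\star)\le\frac1\eta\log\sum_\pi e^{\eta\sum_t\Psi_t(\pi)}=\frac{\log|\Pi|}\eta+\sum_t\big(\Psi_t(\pi_t)+g_t\big).
\]
Regret is affine in the policy. Therefore, on every sample path,
\begin{equation}\label{eq:path}
T\,\Reg_P(\widehat\pi_T)\le\frac{\log|\Pi|}\eta+\sum_t(D_t+g_t).
\end{equation}

\emph{Step 2: conditional variances.} Put $v_t=\EE[D_t^2\mid\mathcal F_{t-1}]$ and $d=\pi^\star-\pi_t$. Given $\mathcal F_{t-1}$ and $X_t=x$, the score $\Psi_t(d)$ has mean $\sum_ad_a(x)\mu_a(x)$ and variance at most
\[
\sum_a\frac{d_a(x)^2\{\sigma_a^2(x)+(\mu_a(x)-\widehat\mu_{t,a}(x))^2\}}{w_{t,a}(x)} .
\]
Thus $v_t\le v_\theta(d,w_t)+C\|\widehat\theta_t-\theta\|$. The function $(d,w)\mapsto d^2/w$ is jointly convex, so
\begin{equation}\label{eq:conv}
v_{\widehat\theta_t}(\pi^\star-\pi_t,w_t)\le\sum_\pi q_t(\pi)\,v_{\widehat\theta_t}\big(\pi^\star-\pi,w^\pi_{\widehat\theta_t}\big)\le W^*_{\widehat\theta_t}.
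\end{equation}
For $\|d\|_\infty\le1$ and $w\ge w_{\min}$, the function $v_\theta(d,w)$ is uniformly Lipschitz in $\theta$. By \eqref{eq:wmin}, so is $W^*_\theta$. Consequently $v_t\le W^*_\theta+C\|\widehat\theta_t-\theta\|$. Since $\Theta$ is bounded,
\begin{equation}\label{eq:var}
\sum_tv_t\le T(W^*_\theta+C\delta)\quad\text{on }\mathcal G .
\end{equation}

\emph{Step 3: the exponential bound.} We have $|D_t|+L_t\le C(1+|Y_t|)$. For $\lambda>0$, the inequality $1-e^{-\lambda g_t}\le\lambda g_t$ gives
\[
e^{\lambda(D_t+g_t)}\le e^{\lambda D_t}+\lambda\eta L_t^2e^{\lambda(|D_t|+L_t)} .
\]
Taylor's theorem and the exponential moment condition imply that, for all $\lambda$ below a fixed positive constant,
\[
\EE\big[e^{\lambda(D_t+g_t)}\mid\mathcal F_{t-1}\big]\le\exp\{\lambda^2v_t/2+C\lambda^3+C\lambda\eta\}.
\]
Hence $\exp\sum_{s\le t}\{\lambda(D_s+g_s)-\lambda^2v_s/2-C\lambda^3-C\lambda\eta\}$ is a supermartingale. Take $\lambda=\eps/W^*_\theta\le B^2\eps$. Markov's inequality, \eqref{eq:path}, \eqref{eq:var}, and Lemma~\ref{lem:nuis} yield
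\[
\PP_P\big(\Reg_P(\widehat\pi_T)\ge\eps\big)\le\exp\left\{-T\eps^2\left(\frac1{2W^*_\theta}-C\delta-C\eps-\frac C{\eps\sqrt T}\right)\right\}+e^{-c_\delta T}.
\]
Choose $\delta$ small in terms of $\zeta$. Next choose $\eps_0$ so small that $C\eps_0$ is small and $B^2\eps_0^2/2\le c_\delta$. Finally, choose $M$ large. This makes $T$ large enough for the lemma and absorbs both the term $C/(\eps\sqrt T)$ and the factor two from adding the bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:upper} shows that the regret of AGNA tends to zero in probability. Since $\Pi$ is finite, AGNA is consistent. Continuity of $W^*_\theta$ gives $\Gamma(\mathrm{AGNA})\ge1/(2W^*)$, and Theorem~\ref{thm:lower} gives the converse.

For the non-adaptive claim, run the same algorithm with every $w_t$ equal to a design $w$ that attains $W^{\rm na}$. The argument for \eqref{eq:wmin} gives $w\ge w_{\min}$. In place of \eqref{eq:conv}, convexity gives $v_{\theta_0}(\pi^\star-\pi_t,w)\le W^{\rm na}$. The preceding proof then applies with $W^{\rm na}+C\|\theta-\theta_0\|$ in place of $W^*_\theta$.
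\end{proof}

\section{Proof of Theorem~\ref{thm:bern}}\label{app:bern}
The function $\kl$ is jointly convex. Hence $C_K$ is convex and finite on $(0,1)$, and therefore continuous there. Convexity also shows that, for $\eps\in(0,1)$, the infima over $(m,c)$ in this appendix are unchanged when restricted to the interior of their domain.

\emph{Lower bound.} Fix $\eps'\in(\eps,1)$, $m\in(0,1)$, $c\in(0,1-\eps')$, and a small $\delta>0$. Let $Q$ be the Bernoulli instance with means $(m+\delta,m,\dots,m)$. By consistency, the event that $\widehat\pi_T$ gives arm $1$ weight at least $\eps/\eps'$ has $Q$-probability tending to one.

Let $N_a$ be the number of samples of arm $a$. Choose $i\ne1$ with $\EE_QN_i\le(T-\EE_QN_1)/(K-1)$. Obtain $P$ from $Q$ by changing the mean of arm $1$ to $c$ and that of arm $i$ to $c+\eps'$. On the event above, the regret under $P$ is at least $\eps$. Moreover,
\[
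\KL(\PP_Q,\PP_P)\le T\max\left\{\kl(m+\delta,c),\frac{\kl(m,c+\eps')}{K-1}\right\}.
\]
Apply \eqref{eq:dp} and let $T\to\infty$. Then let $\delta\downarrow0$, minimize over $(m,c)$, and let $\eps'\downarrow\eps$.

\emph{The algorithm.} Replacing each outcome $Y$ by a Bernoulli draw with mean $Y$ reduces the problem to Bernoulli arms. For $\beta\in[0,1]$, put $\beta'=(1-\beta)/(K-1)$ and
\[
\Phi_\beta(\rho)=\inf_{m\in[0,1],\ c\in[0,1-\rho]}\{\beta\,\kl(m,c)+\beta'\,\kl(m,c+\rho)\}.
\]
Sion's minimax theorem, applied with $(m,c)$ in the interior, gives a $\beta$ with $\Phi_\beta(\eps)=C_K(\eps)$. This value is positive by Pinsker's inequality, so $\beta\in(0,1)$. Write $\Phi=\Phi_\beta$. This function is convex, vanishes only at zero, and is therefore nondecreasing.

Let $n=\lfloor\sqrt T\rfloor$ and $N=\lfloor(T-Kn)/(n+K)\rfloor$. First sample every arm $n_{0,a}=n$ times, and set $z_{1,a}$ equal to its sample mean $y_{0,a}$. In block $j=1,\dots,N$, choose a leader $\ell_j\in\arg\max_az_{j,a}$. Take $n_{j,a}=\lceil\beta n\rceil$ samples from the leader and $n_{j,a}=\lceil\beta'n\rceil$ from each other arm. With $y_{j,a}$ the mean of these new samples, update
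\[
z_{j+1,a}=(1-n_{j,a}/n)\,z_{j,a}+(n_{j,a}/n)\,y_{j,a}.
\]
Return the empirical distribution of $\ell_1,\dots,\ell_N$. At most $T$ samples are used, and $nN/T\to1$.

\emph{Upper bound.} Let $i$ be a best arm. Fix a block $j$ with leader $\ell$, and let $m$ be the point of $[\mu_\ell,\mu_i]$ nearest to $z_{j,\ell}$. Then $\kl(m,\mu_\ell)\le\kl(z_{j,\ell},\mu_\ell)$. Also, either $m=\mu_i$ or $z_{j,i}\le z_{j,\ell}\le m\le\mu_i$, so $\kl(m,\mu_i)\le\kl(z_{j,i},\mu_i)$. It follows that
\[
n\,\Phi(\mu_i-\mu_{\ell_j})\le\sum_an_{j,a}\kl(z_{j,a},\mu_a).
\]
Convexity applied to the update gives
\[
n_{j,a}\kl(z_{j,a},\mu_a)\le n\,\kl(z_{j,a},\mu_a)-n\,\kl(z_{j+1,a},\mu_a)+n_{j,a}\kl(y_{j,a},\mu_a),
\]
where all terms are almost surely finite. Summing and using Jensen's inequality, we obtain
\[
nN\,\Phi\big(\Reg_P(\widehat\pi_T)\big)\le\Lambda:=\sum_{j=0}^N\sum_an_{j,a}\kl(y_{j,a},\mu_a).
\]
The mean of $k$ Bernoulli$(\mu)$ variables equals $y$ with probability at most $e^{-k\,\kl(y,\mu)}$, and it has at most $k+1$ values. Conditioning block by block gives $\EE_Pe^\Lambda\le(n+1)^{K(N+1)}=e^{o(T)}$. Hence, for every $\rho\in(0,1)$ and uniformly in $P$,
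\[
\PP_P\big(\Reg_P(\widehat\pi_T)\ge\rho\big)\le e^{-T\Phi(\rho)+o(T)}.
\]
This proves consistency, and $\rho=\eps$ gives the claimed exponent.\qed

\section{Two Lemmas for Single-Arm Recommendations}\label{app:tools}
From here on there are no covariates, $\sigma_a^2$ is the baseline variance, and $\one_a$ is the $a$-th unit vector. The \emph{exponent} of an event means \eqref{eq:Gamma} with that event in place of the regret event. The exponent of a finite union is the minimum of the exponents. Let $Y_{a,1},Y_{a,2},\dots$ be the i.i.d.\ sequence of outcomes of arm $a$.

\begin{lemma}[Linear statistics]\label{lem:lin}
Let $Z=\sum_a\sum_{j\le T}c_{a,j}(Y_{a,j}-\mu_a(P))$, where the coefficients are deterministic and uniformly $O(1/T)$. If $T\sum_{a,j}c_{a,j}^2\sigma_a^2\le v+o(1)$, then $\{Z\ge z\eps\}$ has exponent at least $z^2/(2v)$ for every $z>0$.
\end{lemma}
\begin{proof}
For $P\in\cP_r$ and small $u$, we have $\log\EE_Pe^{u(Y_{a,j}-\mu_a(P))}\le u^2(\sigma_a^2+r)/2+C|u|^3$. Apply the Chernoff bound with parameter $Tz\eps/v$.
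\end{proof}

For the lower bounds, we change measure to an environment that reacts to the algorithm. A \emph{perturbation rule} chooses $x_t\in[-1,1]$ as a function of $A_1,\dots,A_t$. Under the resulting law $\QQ$, the outcome $Y_t$ is drawn from the tilt of arm $A_t$ with mean shift $\eps x_t$. This environment is only a device in the proof; the distributions at which the algorithm is evaluated are still stationary.

For $\nu\in\mathbb R^K$, define the \emph{cost}
\[
c(\nu)=\frac1T\sum_{t=1}^T\frac{(x_t-\nu_{A_t})^2}{\sigma_{A_t}^2}.
\]
We say that $\nu$ \emph{refutes} arm $J$ if $\max_a\nu_a-\nu_J\ge1$.

\begin{lemma}[Reactive change of measure]\label{lem:adv}
Fix a single-arm algorithm $\cA$, a finite set $\cN\subset\mathbb R^K$, and $c_0>0$. Suppose that, for every small $\eps$ and all large $T$, some perturbation rule has the following property: with $\QQ$-probability at least $1/4$, the output is refuted by some $\nu\in\cN$ with $c(\nu)\le c_0$. Then $\Gamma(\cA)\le c_0/2$.
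\end{lemma}
\begin{proof}
Let $\PP_\nu$ be the law of the experiment under $P[0,\eps\nu]$, a distribution that lies in $\cP_r$ for small $\eps$. By \eqref{eq:kl}, the conditional means of the increments of $\log(d\QQ/d\PP_\nu)$ sum to $T\{\eps^2c(\nu)/2+O(\eps^3)\}$. Their conditional variances are bounded. By Chebyshev's inequality, with $\QQ$-probability tending to one uniformly over the rules,
\[
\log\frac{d\QQ}{d\PP_\nu}\le T\{\eps^2c(\nu)/2+C\eps^3\}\quad\text{for all }\nu\in\cN .
\]
For large $T$, there are therefore a single $\nu$ and an event of $\QQ$-probability at least $1/(8|\cN|)$ on which this inequality holds, $c(\nu)\le c_0$, and $\nu$ refutes the output. Under $\PP_\nu$, this event has probability at least
\[
\frac1{8|\cN|}\exp\{-T(\eps^2c_0/2+C\eps^3)\},
\]
and on it the regret is at least $\eps$.
\end{proof}

\section{Proof of Theorem~\ref{thm:dom}}\label{app:dom}
Let arm $1$ have the largest variance, and write $s=s_1$, so that $W^*=(\sigma_1+s)^2$.

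Suppose that $\sigma_1\ge s$. Sample in fixed proportions that attain $W^{\rm na}$, and return the largest sample mean. This algorithm is consistent. Regret of at least $\eps$ requires some centered difference of two sample means to be at least $\eps$. Lemma~\ref{lem:lin} and \eqref{eq:na} give $\Gamma\ge1/(2W^{\rm na})=V$.

Now suppose that $\sigma_1<s$, which implies $K\ge3$. We find $c_0<1/W^*$, independent of the algorithm, for which Lemma~\ref{lem:adv} applies to every consistent algorithm. Let $\tau>0$ be a small constant, to be fixed below. Let $w$ be the final vector of sampling shares, and let $w^1$ be as in \eqref{eq:gna}.

\emph{Rule 0} sets $x_t=\eps\one[A_t=1]$. This is a stationary instance with unique best arm $1$, so $J=1$ with probability tending to one. For each $\eps$ and $T$, one of two cases holds.

\emph{Case 1: under Rule 0, $\|w-w^1\|_\infty>\tau$ with probability at least $1/2$.} For $i\ne1$ and $u\in[0,1]$, the vector $-u\one_1+(1-u)\one_i$ refutes arm $1$. Up to $O(\eps)$, the smallest cost of these vectors is
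\[
f(w)=\min_{i\ne1}\min_{u\in[0,1]}\left\{\frac{w_1u^2}{\sigma_1^2}+\frac{w_i(1-u)^2}{\sigma_i^2}\right\}=\min_{i\ne1}\left(\frac{\sigma_1^2}{w_1}+\frac{\sigma_i^2}{w_i}\right)^{-1}.
\]
The function $f$ is continuous on the simplex. By \eqref{eq:cs}, it attains its maximum $1/W^*$ only at $w^1$. Hence $f(w)\le1/W^*-\kappa_\tau$ whenever $\|w-w^1\|_\infty\ge\tau$, for some $\kappa_\tau>0$. Restrict $u$ to a sufficiently fine finite grid. With probability at least $1/4$, the output is then refuted at cost at most $1/W^*-\kappa_\tau/2$.

\emph{Case 2: under Rule 0, $\|w-w^1\|_\infty\le\tau$ with probability at least $1/2$.} For $i\ne1$, put
\[
\nu^i=\frac{-\sigma_1\one_1+s\one_i}{\sigma_1+s},\qquad\lambda_i=\frac{\sigma_i^2}{s^2},\qquad\bar\nu=\sum_{i\ne1}\lambda_i\nu^i .
\]
The weights $\lambda_i$ sum to one, and $\sum_i\lambda_i(\nu^i_a)^2/\sigma_a^2=1/W^*$ for every arm $a$. Also, $\kappa=\min_a\bar\nu_a^2/\sigma_a^2$ is positive.

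\emph{Rule 1} follows Rule 0 through round $\lfloor(1-\tau)T\rfloor$ and then sets $x_t=\bar\nu_{A_t}$. Since $\sum_i\lambda_i(\bar\nu_a-\nu^i_a)^2=\sum_i\lambda_i(\nu^i_a)^2-\bar\nu_a^2$, every allocation satisfies
\[
\sum_{i\ne1}\lambda_ic(\nu^i)\le\frac1{W^*}-\tau\kappa+O(\eps).
\]
If $J=1$, some $\nu^i$ therefore refutes it at no more than this cost.

The two rules agree through round $\lfloor(1-\tau)T\rfloor$. Hence, under Rule 1, all final shares satisfy $w_a\le w^1_a+3\tau$ with probability at least $1/2$. On this event, if $J\ne1$, choose $i\notin\{1,J\}$. The vector $(\one_i-\one_J)/2$ refutes $J$ at cost at most
\[
\frac14\left(\frac{w^1_i}{\sigma_i^2}+\frac{w^1_J}{\sigma_J^2}\right)+O(\tau+\eps)=\frac1{2s(\sigma_1+s)}+O(\tau+\eps).
\]
Since $2s>\sigma_1+s$, we can fix $\tau$ so that this bound stays strictly below $1/W^*$ for small $\eps$.

All margins depend only on the variances. Lemma~\ref{lem:adv} gives $\Gamma^{\rm sa}\le c_0/2<V$.\qed

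\section{Proof of Theorem~\ref{thm:six}}\label{app:six}
Rescale so that $\sigma=1$. By Lemma~\ref{lem:lin}, the uniform trial has $\Gamma\ge1/(4K)$.

\subsection{At Most Six Arms}
We apply Lemma~\ref{lem:adv} with $\cN=\{(\one_i-\one_j)/2:i\ne j\}$. Write $x_t=-\alpha_t/2$, and call $\alpha_t$ the \emph{rate}. With $N_a$ the number of samples of arm $a$, define
\begin{gather*}
u_a=\frac{N_a}T-\frac1K,\qquad R=\frac1T\sum_t\alpha_t^2,\\
y_a=u_a-\frac2T\sum_{t:A_t=a}\alpha_t,\qquad z_a=u_a+\frac2T\sum_{t:A_t=a}\alpha_t .
\end{gather*}
At the end of the experiment, $\sum_au_a=0$. Expanding the squares gives
\[
c\Big(\frac{\one_i-\one_J}2\Big)=\frac1{2K}+\frac{G_{iJ}}4,\qquad G_{iJ}=R+y_J+z_i .
\]
It suffices to find a rule such that, for every allocation sequence and every $J$, some $i\ne J$ has $G_{iJ}\le O(1/T)$.

We describe the rules in continuous time. Each round lasts $1/T$, during which $u_a$ grows at unit speed for the sampled arm. Initially $u_a=-1/K$. In the actual experiment, each round uses the rate prescribed just after its start. The prescribed rate changes within a round at most $K+1$ times, so this alters $G_{iJ}$ by $O(1/T)$. We prove that $G_{iJ}\le0$ in continuous time.

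\emph{The case $K\le5$.} Use rate $0$ while the sampled arm has $u_a\le0$, and rate $\alpha$ afterwards. Take $\alpha=0$ for $K=2$, $\alpha=1/3$ for $K=3$, and $\alpha=1/2$ for $K=4,5$.

At the end, let $h_a=\max\{-u_a,0\}$ and $E=\sum_a\max\{u_a,0\}=\sum_ah_a$. Then $R=\alpha^2E$ and $y_J\le(1-2\alpha)E-h_J$. Let $i$ minimize $u_a$ over $a\ne J$.

If $u_i\le0$, then $z_i=-h_i$. At most $K-1$ arms have $h_a>0$, so $h_i+h_J\ge\max_ah_a\ge E/(K-1)$. Therefore
\[
G_{iJ}\le E\left((1-\alpha)^2-\frac1{K-1}\right)\le0 .
\]
If $u_i>0$, then $y_J=u_J=-E$ and $u_i\le E/(K-1)$. Therefore
\[
G_{iJ}\le E\left(\alpha^2-1+\frac{1+2\alpha}{K-1}\right)\le0 .
\]
Both final inequalities hold for each of the four stated pairs $(K,\alpha)$.

\emph{The case $K=6$.} Use rate $0$ until some arm is sampled beyond $u_a=0$. If this never happens, then every $G_{iJ}$ is zero. Otherwise, call the first such arm $1$ and proceed in two phases.
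\begin{itemize}
\item In Phase I, arm $1$ has rate $3/5$ and the other arms have rate $0$. Put $\gamma=u_1/5$. The phase ends at the first moment, possibly its start, at which another arm has $u_b=-\gamma$. The value of $\gamma$ is then frozen.
\item In Phase II, the sampled arm has rate $1/2$ if $u_a\ge-\gamma$, and rate $0$ otherwise.
\end{itemize}
While Phase I continues, $u_b<-\gamma$ for all $b\ne1$, so $\sum_au_a<0$. Hence Phase I ends no later than the experiment does.

At the end, write
\[
u_1=5\gamma+e_1,\qquad u_b=-\gamma+e_b-h_b\quad(b\ne1),
\]
where all $e_a,h_a\ge0$, $e_bh_b=0$, and $h_1=0$. The budget constraint gives $E:=\sum_ae_a=\sum_ah_a$. The arm that ended Phase I also has $h_b=0$. Thus at most four arms have $h_a>0$, and $\max_ah_a\ge E/4$.

Arm $1$ spends time $5\gamma$ at rate $3/5$, and each arm $a$ spends time $e_a$ at rate $1/2$. Consequently
\[
R=\frac95\gamma+\frac E4,\qquad y_a=-\gamma-h_a\ \ (\text{all }a),\qquad z_b=-\gamma-h_b+2e_b\ \ (b\ne1).
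\]
Let $i$ minimize $u_a$ over $a\notin\{1,J\}$. Then
\[
G_{iJ}=-\frac\gamma5+\frac E4-h_J-h_i+2e_i .
\]
If $e_i=0$, then $h_i+h_J\ge\max_ah_a\ge E/4$, so $G_{iJ}\le0$. If $e_i>0$, then $h_a=0$ for all $a\ne J$, so $h_J=E$. In this case $e_i\le E/4$, because $i$ was chosen among at least four arms. Hence $G_{iJ}\le E/4-E+E/2\le0$.

Lemma~\ref{lem:adv} now applies with every $c_0>1/(2K)$, which proves part 1.

\subsection{At Least Seven Arms}
Put $L=T/(2K)$ and $\delta=1/2000$. Let $\bar Y_a(n)$ be the mean of the first $\lfloor nL\rfloor$ outcomes of arm $a$. The algorithm has three batches.
\begin{enumerate}
\item Sample every arm up to $n=19/10$. Let $H$ consist of the two arms with the largest sample means.
\item Bring both arms in $H$ to $n=2$, and compute $D=\frac12\sum_{a\in H}\{\bar Y_a(19/10)-\bar Y_a(2)\}$.
\item If $D>\delta\eps$, bring all arms to $n=2$ and return the one with the largest sample mean. Otherwise, bring both arms in $H$ to $n=9/4$ and return the better of the two.
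\end{enumerate}
The budget suffices, because $\frac{19}{10}(K-2)+\frac92\le2K$ exactly when $K\ge7$. The law of large numbers gives consistency.

Let $i$ be a best arm, and suppose that $\mu_i-\mu_J\ge\eps$. By a union bound, we may treat $H$, $i$, and $J$ as fixed. Put $m_a(n)=\bar Y_a(n)-\mu_a$. At the baseline variances,
\[
L\,\mathrm{Cov}\big(m_a(n),m_a(n')\big)\to\frac1{\max\{n,n'\}}.
\]
In particular, $m_a(n)-m_a(n')$ is uncorrelated with $m_a(n')$ for $n<n'$. Variances below are multiplied by $L$. By Lemma~\ref{lem:lin}, it suffices in each case to find a linear statistic of limiting variance at most $v$ that is at least $z\eps$, with $z^2/v>1$.

\emph{Case 1: $D>\delta\eps$.} The statistic $m_J(2)-m_i(2)$ is at least $\eps$ and has variance $1$. It is uncorrelated with $D$, which has variance $1/76$. Thus $m_J(2)-m_i(2)+\delta D$ is at least $(1+\delta^2)\eps$ and has variance at most $1+\delta^2$. The ratio is at least $1+\delta^2$.

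\emph{Case 2: $D\le\delta\eps$ and $i\in H$.} The statistic $m_J(9/4)-m_i(9/4)$ is at least $\eps$ and has variance $8/9$. The ratio is $9/8$.

\emph{Case 3: $D\le\delta\eps$ and $i\notin H$.} Put $D'=\frac12\sum_{a\in H}\{m_a(2)-m_a(9/4)\}$. The choices of $J$ and $H$ give
\[
\bar Y_J(9/4)\ \ge\ \frac12\sum_{a\in H}\bar Y_a(19/10)-D-D'\ \ge\ \bar Y_i(19/10)-\delta\eps-D'.
\]
Hence $m_J(9/4)-m_i(19/10)+D'\ge(1-\delta)\eps$. The three terms are uncorrelated, and their variances sum to
\[
\frac49+\frac{10}{19}+\frac1{36}=\frac{683}{684}<(1-\delta)^2 .
\]
The ratio again exceeds one. All three cases have exponent strictly greater than $1/(4K)$, which proves part 2.\qed

\end{document}
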